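\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib, amsmath, amssymb, amsthm, booktabs, enumitem, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{definition*}{Definition}
\newtheorem*{example*}{Example}

\newcommand{\zo}{\{0,1\}}
\newcommand{\OWF}{\mathsf{OWF}}
\newcommand{\Call}{\mathsf{Call}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\NAND}{\mathrm{NAND}}

\title{Robust unobfuscatable pseudorandom functions\\from one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

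\begin{abstract}
A family of functions is robustly unobfuscatable if it has a secret that is hidden from oracle access but can be read from any circuit that approximates the function. Bitansky and Paneth constructed such families from trapdoor permutations. From one-way functions, known constructions need the circuit to give a wrong answer on at most a negligible fraction of inputs.

We show that one-way functions suffice even for circuits that are wrong almost everywhere. For every inverse polynomial $\gamma$, we construct a family whose secret can be list-decoded from any polynomial size circuit that is correct on a $\gamma$ fraction of inputs, and recovered uniquely from a $\frac12+\gamma$ fraction. The family is also pseudorandom. Previously, pseudorandom families tolerated an error rate of about $\frac16$, using fully homomorphic encryption. As a consequence, one-way functions give public-key watermarking of pseudorandom functions in which the mark survives changes to a $1-\gamma$ fraction of the outputs. The proof treats an approximating circuit as a backdoored function, and arranges that its triggers can only be met at random.
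\end{abstract}

\section{Introduction}

An \emph{unobfuscatable} function has a secret that every implementation reveals, although no efficient algorithm can find it by querying the function. \citet{barak} constructed such functions from one-way functions, and asked what happens when the implementation is only approximately correct. Their own construction does not survive this change, since altering a single output puts the secret out of reach.

\citet{bp} answered their question assuming trapdoor permutations. From one-way functions, they could handle implementations that refuse to answer, but not ones that answer wrongly. This left open whether one-way functions suffice in the presence of errors. Applications to watermarking raise a harder version of the problem, in which the function must also be pseudorandom \citep{cohen,yang}. A pseudorandom function has no visible redundancy, so the usual ways of checking or correcting an answer are unavailable. In this work we settle both versions.

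Our setting resembles the backdoor game of \citet{chlx}. There, an attacker changes a function on a small set of inputs, and a defender must tell whether a given input, the \emph{trigger}, was affected. Their key observation is that defense becomes possible when the trigger is random instead of chosen. Their defender evaluates the suspect function on fresh random inputs, repeats this many times, and takes a vote. An approximate implementation of an unobfuscatable function is a backdoored function whose triggers \emph{are} chosen: they can be placed on exactly the inputs needed to extract the secret. We design the function so that the attacker loses this choice.

We prove the following results, which Table~\ref{table:results} compares with earlier work.

\begin{itemize}
\item \textbf{Randomizing the trigger (Section~\ref{section:random}).} We encode an arbitrary randomized function so that it can be evaluated at any input using queries that are individually random or pseudorandom. Every input is then answered correctly with noticeable probability, wherever the errors have been placed. The encoding adds no visible redundancy.
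\item \textbf{Extraction from unreliable calls (Section~\ref{section:extraction}).} We give a function whose secret can be extracted even though most calls to it are answered maliciously, and the extractor cannot tell which. Together with the encoding, this proves our main result, Theorem~\ref{theorem:main}.
\item \textbf{Obfuscation, watermarking and defense (Section~\ref{section:applications}).} From one-way functions, we obtain a Boolean version of the main result, a public-key watermarking scheme with error tolerance $1-\gamma$, and a pseudorandom function that can be defended against backdoors.
\end{itemize}

Section~\ref{section:discussion} describes the limits of these results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Assumption & Fraction of wrong answers & Pseudorandom\\
\midrule
\citet{barak} & OWF & $0$ & yes\\
\citet{bp} & OWF & $0$, but refusals allowed & no\\
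\citet{bp} & TDP & just under $\frac12$ & no\\
\citet{cohen,yang} & OWF & negligible & yes\\
\citet{yang} & FHE & about $\frac16$ & yes\\
\midrule
Theorem~\ref{theorem:main}, unique extraction & OWF & $\frac12-\gamma$ & yes\\
Theorem~\ref{theorem:main}, list extraction & OWF & $1-\gamma$ & yes\\
\bottomrule
\end{tabular}
\caption{Unobfuscatable functions from one-way functions (OWF), trapdoor permutations (TDP) and fully homomorphic encryption (FHE). Here $\gamma$ is any inverse polynomial.}
\label{table:results}
\end{table}

\section{Related work}

Our closest predecessor is the work of \citet{bp}, who introduced robust unobfuscatable functions and applied them to resettable protocols. \citet{ckp} used these functions to rule out obfuscation in the random oracle model, again assuming trapdoor permutations. We keep the basic mechanism of this line of work, which is due to \citet{barak}: the function helps its user to compute on encrypted data, and a user who has code for the function can run that code on an encrypted secret input.

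\citet{cohen} adapted these ideas to construct pseudorandom functions that cannot be watermarked, for marked programs with negligible error. \citet{yang} defined robust unobfuscatable pseudorandom functions and used them to build the first public-key watermarking schemes for pseudorandom functions. Their work left open whether a constant error rate is possible without fully homomorphic encryption, and whether it can be raised to $\frac12$. Our watermarking scheme follows their transformation, with our family in place of theirs.

\citet{kmnpry} study when imperfect obfuscation itself implies one-way functions. \citet{bv} turn approximately correct obfuscation and functional encryption into exact versions, by using secure computation to hide the input. Our encoding is in the spirit of the latter work, and of instance hiding \citep{bf}. However, an unobfuscatable family must be built without the help of a hypothetical obfuscator, and ours must also remain pseudorandom. Random self-reduction has been used to remove backdoors from structured functions by \citet{oblivious}.

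Several other ingredients are standard. We use garbled circuits \citep{yao,bmr} both as a simultaneous message protocol \citep{fkn} and as a way of authenticating a computation \citep{ggp}. Deriving a session's randomness from a commitment to its inputs comes from resettable zero knowledge \citep{cggm}. The resilience of the inner product to separate leakage from its two arguments goes back to \citet{cg}; see also \citet{ddv}.

\section{Definition of robust extraction}\label{section:definition}

Let $\lambda$ be the security parameter. We write $\OWF$ for the existence of a one-way function secure against polynomial size circuits, and all computational indistinguishability is against such circuits. From $\OWF$ we obtain a pseudorandom generator $G$ \citep{hill}, a pseudorandom function $F$ \citep{ggm} and a pseudorandom permutation $\Pi$ \citep{lr}. Their seeds and keys have $\lambda$ bits, and their other lengths are polynomials determined by the context.

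The \emph{agreement} of a circuit $C$ with a function $f:\zo^n\to\zo^{n'}$ is the probability that $C(q)=f(q)$ for uniform $q\in\zo^n$.

\begin{definition}
Let $f_{K,\mu}:\zo^n\to\zo^{n'}$ be a family of functions, evaluatable in time polynomial in $\lambda$, and indexed by a key $K$ and a \emph{payload} $\mu\in\zo^\ell$.
\begin{itemize}
\item The family is \emph{pseudorandom} if, for every choice of $\mu$, oracle access to $f_{K,\mu}$ for uniform $K$ is computationally indistinguishable from oracle access to a random function.
\item An \emph{extractor at agreement $\gamma$} is a probabilistic polynomial-time algorithm that takes $1^\lambda$ and a circuit $C$, and outputs a list with the following guarantee. For every polynomial $S$ there is a negligible $\nu$ such that, for all $K$ and $\mu$ and all $C$ of size at most $S(\lambda)$ having agreement at least $\gamma$ with $f_{K,\mu}$, the list contains $\mu$ with probability at least $1-\nu(\lambda)$.
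\item An extractor is \emph{unique} if its list has a single entry.
\end{itemize}
\end{definition}

Pseudorandomness implies that oracle access hides the payload. Note that $C$ may depend arbitrarily on $K$ and $\mu$, while the extractor is given nothing that depends on them except $C$.

\begin{theorem}\label{theorem:main}
Assume $\OWF$, and let $\ell$ and $1/\gamma$ be polynomials in $\lambda$. There is a pseudorandom family with $\ell$-bit payloads that has an extractor at agreement $\gamma$ and a unique extractor at agreement $\frac12+\gamma$. If $C$ computes $f_{K,\mu}$ exactly, then the first extractor lists only $\mu$.
\end{theorem}

The assumption is necessary, since pseudorandom functions imply one-way functions. The threshold $\frac12$ for unique extraction is also necessary, since a circuit can follow two different payloads on the two halves of its domain.

It may seem that the theorem should follow by adding random bits to each query and taking votes. The following example shows the difficulty.

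\begin{example*}[A backdoor that chooses its next trigger]
Suppose that $f$ takes two ciphertexts and a random string, and returns a uniformly distributed encryption of their NAND. The attacker calls a ciphertext \emph{marked} if it begins with $20$ zeros. Its circuit is correct unless an input ciphertext is marked, in which case it returns a marked encryption of $0$. The error rate on uniform inputs is at most $2^{-19}$. But a long computation produces a marked ciphertext by chance, and everything computed from that ciphertext is marked, including any encrypted vote in which it takes part.
\end{example*}

Thus each query must look random \emph{however} the earlier queries were answered.

We will twice use the commitment scheme of \citet{naor}. For a binary matrix $M$ with $3\lambda+\ell$ rows and $\ell$ columns, $k\in\zo^\ell$ and $s\in\zo^\lambda$, let
\[\Com_M(k;s)=G(s)\oplus Mk.\]
Call $M$ \emph{binding} if this value always determines $k$. A union bound over two seeds and a nonzero difference of messages shows that a uniform $M$ is binding with probability at least $1-2^{-\lambda}$.

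\section{Randomizing the trigger}\label{section:random}

In this section we encode a function so that no input is easier to attack than any other. If the function were deterministic, then two evaluations at the same input would agree, and this would distinguish the encoding from random. We therefore work with randomized functions.

\begin{definition}
Let $\phi_\theta(x;\omega)$ be a polynomial-time function of a key $\theta$, an input $x\in\zo^r$ and coins $\omega$, with a fixed output length. Given a distribution over $\theta$, we call $\phi$ \emph{noise-like} if the oracle that answers $x$ with $\phi_\theta(x;\omega)$, for fresh uniform $\omega$, is computationally indistinguishable from the oracle that answers every call with a fresh uniform string.
\end{definition}

\begin{theorem}\label{theorem:encoding}
Assume $\OWF$. For every inverse polynomial $\gamma$ there is an inverse polynomial $p$ with the following property. For every $\phi$ as above, there are a polynomial-time deterministic family $\hat\phi_{\theta,\kappa}:\zo^n\to\zo^{n'}$, a polynomial-time oracle algorithm $\Call^C(x;\rho)$ with coins $\rho$, and a string $\omega(x,\rho)$ computable in polynomial time from $\kappa$, $C$, $x$ and $\rho$, such that:
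\begin{enumerate}[label=(\alph*)]
\item If $\phi$ is noise-like and $\kappa$ is uniform, then $\hat\phi_{\theta,\kappa}$ is computationally indistinguishable from a random function.
\item For every polynomial $S$ and all large enough $\lambda$, if $C$ has size at most $S(\lambda)$ and agreement at least $\gamma$ with any $\hat\phi_{\theta,\kappa}$, then for every $x$,
\[\mathbb P_\rho\left(\Call^C(x;\rho)=\phi_\theta(x;\omega(x,\rho))\right)\geq p.\]
If $C$ computes $\hat\phi_{\theta,\kappa}$ exactly, then this probability is $1$.
\item For all $\kappa$, $C$ and $x$, the distributions of $\omega(x,\rho)$ and $\omega(0^r,\rho)$ have negligible statistical distance.
\end{enumerate}
\end{theorem}

We say that a call is \emph{faithful} when the event in (b) occurs. It will matter later that $p$ does not depend on $\phi$, and in particular not on its input length $r$.

\subsection{The encoding}

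The idea is to split $x$ into two random shares, place them in two different queries, and have the two answers form a garbled circuit for $\phi_\theta(x;\omega)$. We use the following form of Yao's construction, which is proved in Appendix~\ref{appendix:garbling}.

\begin{lemma}\label{lemma:garbling}
Assume $\OWF$, and let $\psi(u,v)$ be a polynomial size circuit. There are polynomial-time algorithms $A$, $B$, $\Dec$ and $\Sim$, each given $\psi$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\Dec(A(u;R),B(v;R))=\psi(u,v)$ for all $u$, $v$ and $R$.
\item For all $u$ and $v$, and uniform $R$, the pair $(A(u;R),B(v;R))$ is computationally indistinguishable from $\Sim(\psi(u,v))$.
\item If $z$ is uniform, then $\Sim(z)$ is uniform.
\end{enumerate}
\end{lemma}

We apply this to $\psi((\theta,\omega,x'),x'')=\phi_\theta(x'\oplus x'';\omega)$. The two queries must lead to the same $R$, and no $R$ may be usable with two different inputs. So we derive $R$ from hashes of the shares. These hashes are computed by the untrusted circuit, and we mask them with inner products to stop it from marking them. Finally, since the circuit is usually wrong, we use many pairs of queries and many hash functions.

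\paragraph{Parameters.} Let $N$ be the least power of two with $N\geq4/\gamma$, and let $T=\lceil\lambda(2/\gamma)^4\rceil$. An \emph{instance} is a triple $\iota=(i,j,t)$ with $i,j\in[N]$, $i\neq j$ and $t\in[T]$. We say that $i$ is on \emph{side 1} of $\iota$ and $j$ is on \emph{side 2}. Let $I$ be the set of instances, and put
\[p=\frac\gamma{2|I|},\qquad L=3\lambda|I|,\qquad d=6L+2\lambda.\]
Identify $\zo^{3\lambda}$ with the field $\mathbb F$ of order $2^{3\lambda}$. For $a,b\in(\zo^d)^L$, let $\IP(a,b)\in\zo^L$ list the inner products modulo $2$ of corresponding blocks. We regard it as a list of field elements $\IP_\iota(a,b)$, one for each instance.

\paragraph{Inputs.} An input to $\hat\phi$ is a triple $q=(i,Z,y)$, where:
\begin{itemize}
\item $i\in[N]$ is the \emph{index};
\item $Z$ contains four seeds $\sigma_{\iota,1},\dots,\sigma_{\iota,4}\in\zo^\lambda$ and an offset $\Delta_\iota\in\mathbb F$ for every $\iota\in I$;
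\item $y=(\mathbf x,a,b)$ contains a list $\mathbf x=(x_{ij})_{j\neq i}$ of shares in $\zo^r$, and $a,b\in(\zo^d)^L$.
\end{itemize}
Let $n$ be the total length, so that every string in $\zo^n$ is an input. For a string $v$ of length at most $n$, write $[\sigma,v]=G(\sigma)\oplus(v\|0\cdots0)\in\zo^n$.

\paragraph{Outputs.} The key $\kappa$ specifies five independent pseudorandom functions, namely $W_1,\dots,W_4:\zo^n\to\mathbb F$ and $H$. Given $Z$, define the hashes
\begin{equation}\label{equation:hash}
\begin{aligned}
h_{\iota,1}(y)&=W_1([\sigma_{\iota,1},\mathbf x\|a])\cdot W_2([\sigma_{\iota,2},b])+\IP_\iota(a,b),\\
h_{\iota,2}(y)&=W_3([\sigma_{\iota,3},\mathbf x\|a])\cdot W_4([\sigma_{\iota,4},b])+\IP_\iota(a,b).
\end{aligned}
\end{equation}
The output $\hat\phi_{\theta,\kappa}(i,Z,y)$ consists of $W_1(q),\dots,W_4(q)$, followed by one \emph{message} for each instance $\iota$ involving $i$. If $j$ is the other index of $\iota$, then the message is computed as follows.
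\begin{itemize}
\item On side 1, the \emph{session name} is $(Z,\iota,h_{\iota,1}(y))$. Apply $H$ to the name to obtain $(R,\omega)$. The message is $A((\theta,\omega,x_{ij});R)$.
\item On side 2, the session name is $(Z,\iota,h_{\iota,2}(y)+\Delta_\iota)$. Apply $H$ to the name to obtain $(R,\omega)$. The message is $B(x_{ij};R)$.
\end{itemize}
Every index is on each side of $(N-1)T$ instances, so the output length is fixed.

\paragraph{Calls.} The algorithm $\Call^C(x)$ has three steps.
\begin{enumerate}
\item For each pair $\{i,j\}$, choose $x_{ij}$ and $x_{ji}$ uniformly subject to $x_{ij}\oplus x_{ji}=x$. Choose all $a_i$, $b_i$ and all seeds uniformly, and let $y_i=((x_{ij})_{j\neq i},a_i,b_i)$.
\item For each $\iota=(i,j,t)$, compute estimates $\tilde h_{\iota,1}(y_i)$ and $\tilde h_{\iota,2}(y_j)$ from \eqref{equation:hash}, obtaining the four values of $W_1,\dots,W_4$ by querying $C$. Let $\Delta_\iota$ be the sum of the two estimates. This completes $Z$.
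\item Query $C$ at $q_i=(i,Z,y_i)$ for every $i$. Choose a uniform instance $\iota=(i,j,t)$, and apply $\Dec$ to the messages for $\iota$ in $C(q_i)$ and $C(q_j)$.
\end{enumerate}
We define $\omega(x,\rho)$ to be the coins that $\hat\phi_{\theta,\kappa}$ derives on input $q_i$ for the chosen instance.

\subsection{Analysis}

The next lemma expresses that the attacker cannot steer the queries $q_i$ towards its triggers.

\begin{lemma}\label{lemma:uniform}
For all $C$, $x$ and $i$, the query $q_i$ is within statistical distance $N2^{-\lambda}$ of a uniform input with index $i$.
\end{lemma}

\begin{proof}
The seeds and $y_i$ are jointly uniform, so it remains to consider the offsets. Fix all seeds, all shares, and $(a_i,b_i)$.

Let $j\neq i$. The estimated hashes of $y_j$ use a list $U$ of first factors, which depends only on $a_j$, and a list $V$ of second factors, which depends only on $b_j$. Each list has at most $L$ bits. Any nonzero parity $\chi$ of the bits of $\IP(a_j,b_j)$ is a bilinear form of rank at least $d$. Hence by Lindsey's lemma \citep{cg}, for all $u$ and $v$,
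\[\left|\mathbb E\left[\mathbf 1_{U=u}\mathbf 1_{V=v}(-1)^\chi\right]\right|\leq2^{-d/2}.\]
By Fourier inversion, for all $z\in\zo^L$,
\[\left|\mathbb P(U=u,V=v,\IP(a_j,b_j)=z)-2^{-L}\,\mathbb P(U=u,V=v)\right|\leq2^{-d/2}.\]
Summing over $u$, $v$ and $z$, we may replace $\IP(a_j,b_j)$ by a uniform string independent of $(U,V)$ at a cost of $2^{3L-d/2}=2^{-\lambda}$ in statistical distance.

Do this independently for every $j\neq i$. Each offset $\Delta_\iota$ has a summand $\IP_\iota(a_j,b_j)$ with $j\neq i$, and this summand occurs in no other offset. So the offsets are now jointly uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:encoding}(b) and (c)]
Part (c) follows from Lemma~\ref{lemma:uniform}, since $\omega(x,\rho)$ is determined by $\kappa$, the independently chosen instance $(i,j,t)$, and $q_i$.

For part (b), let $X$ be the number of indices $i$ for which $C(q_i)$ is correct. Lemma~\ref{lemma:uniform} gives $\mathbb E[X]\geq N(\gamma-N2^{-\lambda})$. Since $\mathbb E[X]\leq1+N\,\mathbb P(X\geq2)$, we have
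\[\mathbb P(X\geq2)\geq\tfrac34\gamma-N2^{-\lambda}.\]

Next fix $y_1,\dots,y_N$ and consider the queries in step 2. Each has the form $[\sigma,v]$ for a fixed $v$ and its own uniform seed $\sigma$. Whether $C$ is correct at a given input can be tested by a polynomial size circuit with $\theta$ and $\kappa$ hard-coded. So by the security of $G$, each of these queries is answered correctly with probability at least $\gamma/2$ for large $\lambda$, independently of the others. Hence, except with probability $N^2e^{-\lambda}$, every ordered pair $(i,j)$ has a $t$ for which all four queries of the instance $(i,j,t)$ are answered correctly.

By the union bound, with probability at least $\gamma/2$ there is an instance $(i,j,t)$ for which these four queries, $q_i$ and $q_j$ are all answered correctly. For this instance the estimated hashes are the true hashes, so the two session names coincide, and $\Dec$ returns $\phi_\theta(x;\omega)$. It is chosen with probability $1/|I|$, giving the bound $p$. If $C$ is exact, then every instance has this property.
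\end{proof}

Part (a) is proved in Appendix~\ref{appendix:encoding}. Roughly speaking, to someone without $\kappa$ the hashes behave like collision-resistant commitments, so each session name belongs to at most one query on each side. Each garbled circuit is therefore used once, and reveals one fresh sample of $\phi$. Since that sample looks uniform, so does the whole garbled circuit.

\section{Extraction from unreliable calls}\label{section:extraction}

We can now call $\phi$ at any input, but only a $p$ fraction of calls need be faithful. A majority vote would be won by the attacker. Instead, the extractor will issue \emph{tokens} for the values of its computation, in such a way that only tokens for correct values can be obtained, even by someone who knows the key. One faithful call among many is then enough. The tokens are checked inside $\phi$, under encryption, so that the checks cannot be observed.

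\subsection{The function}

Let $m=\lceil\lambda/p\rceil$. The key is $\theta=(\alpha,\beta,\eta,\mu)$, where $\alpha,\beta,\eta\in\zo^\lambda$ are uniform and $\mu$ is the payload.

A \emph{token} is a triple $\tau=(z,k,s)\in\zo\times\zo^\lambda\times\zo^\lambda$. An \emph{encryption} of $\tau$ is $(u,F_\eta(u)\oplus\tau)$ for a uniform nonce $u\in\zo^\lambda$. Every string of this length decrypts to some token. A \emph{bundle} consists of $m$ ciphertexts and two strings $c_0,c_1\in\zo^{4\lambda}$. Given a matrix $M$, the token $(z,k,s)$ is \emph{valid} for the bundle if $\Com_M(k;s)=c_z$. To \emph{read} a bundle is to decrypt its ciphertexts and take the first valid token, if there is one.

The function $\phi_\theta$ accepts four kinds of input, padded to a common length $r$.
\begin{itemize}
\item $\textsc{Point}(v)$. If $v=\alpha$, return $\beta$.
\item $\textsc{Start}((\tau_{i,0},\tau_{i,1})_{i\in[\lambda]})$. Return encryptions of $\tau_{1,\alpha_1},\dots,\tau_{\lambda,\alpha_\lambda}$.
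\item $\textsc{Gate}(M,w,Y,\mathcal B_1,\mathcal B_2)$, where $w\in\zo^\lambda$ and $Y$ is a table of four strings. Read tokens $(z_1,k_1,s_1)$ and $(z_2,k_2,s_2)$ from the two bundles, and return an encryption of
\[Y_{z_1z_2}\oplus F_{k_1}(w,z_1,z_2,1)\oplus F_{k_2}(w,z_1,z_2,2).\]
\item $\textsc{Finish}(M,\mathcal B_1,\dots,\mathcal B_\lambda)$. Read a token from each bundle. If their first bits form the string $\beta$, return $\mu$.
\end{itemize}
In all other cases it returns a uniform string. Outputs are padded with uniform bits to a common length, and the extractor discards the padding. All random choices use disjoint parts of $\omega$.

\begin{lemma}\label{lemma:noise}
For every choice of $\mu$, the function $\phi$ is noise-like.
\end{lemma}

\begin{proof}
Modify the oracle so that, instead of returning $\beta$ or $\mu$, it raises a hidden flag and returns a uniform string. It suffices to show that the modified oracle is noise-like and raises the flag with negligible probability. For both claims we may replace $F_\eta$ by a random function.

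Except with negligible probability, every new nonce differs from all points at which that function has been evaluated so far. We may therefore sample each new ciphertext uniformly, and define the function at its nonce afterwards. All answers are then fresh uniform strings, independent of $\alpha$, so each $\textsc{Point}$ call raises the flag with probability $2^{-\lambda}$. The string $\beta$ is used only for the flag, so each $\textsc{Finish}$ call raises it with probability at most $2^{-\lambda}$.
\end{proof}

Let $K=(\alpha,\beta,\eta,\kappa)$ and $f_{K,\mu}=\hat\phi_{\theta,\kappa}$. There is no circularity in the parameters: $\gamma$ determines $p$, which determines $m$ and $r$, which determine $n$. By Lemma~\ref{lemma:noise} and Theorem~\ref{theorem:encoding}(a), this family is pseudorandom.

\subsection{The extractor}

Given $C$, one \emph{attempt} proceeds as follows. Every call uses $\Call^C$ with fresh coins.
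\begin{enumerate}
\item Choose coins $\rho_0$, and build a circuit $D:\zo^\lambda\to\zo^\lambda$ of NAND gates that computes $v\mapsto\Call^C(\textsc{Point}(v);\rho_0)$. Name its wires by distinct $\lambda$-bit strings. This is the only step that needs the code of $C$.
\item Choose a uniform matrix $M$. For each wire $w$ and bit $z$, choose a token $\tau_{w,z}=(z,k_{w,z},s_{w,z})$ with $k_{w,z}$ and $s_{w,z}$ uniform, and let $c_{w,z}=\Com_M(k_{w,z};s_{w,z})$. For each gate $w$ with input wires $w_1$ and $w_2$, form the table
\[Y^w_{z_1z_2}=\tau_{w,\NAND(z_1,z_2)}\oplus F_{k_{w_1,z_1}}(w,z_1,z_2,1)\oplus F_{k_{w_2,z_2}}(w,z_1,z_2,2).\]
The bundle $\mathcal B_w$ of wire $w$ will use the strings $c_{w,0}$ and $c_{w,1}$.
\item Call $\textsc{Start}$ once, on both tokens of every input wire. Fill the bundle of the $i$th input wire with $m$ copies of the $i$th ciphertext returned.
\item For each gate $w$ in topological order, call $\textsc{Gate}(M,w,Y^w,\mathcal B_{w_1},\mathcal B_{w_2})$ a total of $m$ times, and put the results in $\mathcal B_w$.
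\item Call $\textsc{Finish}$ once, on $M$ and the bundles of the output wires, and output the result.
\end{enumerate}

\begin{lemma}\label{lemma:attempt}
If $C$ has polynomial size and agreement at least $\gamma$ with $f_{K,\mu}$, then an attempt outputs $\mu$ with probability at least $p^3$ minus a negligible function. If $C$ is exact, then it always outputs $\mu$.
\end{lemma}

\begin{proof}
Write $v_w$ for the value of wire $w$ when $D$ is evaluated at $\alpha$. Call $\tau_{w,v_w}$ the \emph{right} token of $w$ and $\tau_{w,1-v_w}$ the \emph{wrong} token, and use the same words for their keys, seeds and commitments. Say that a \emph{forgery} occurs if some ciphertext in some $\mathcal B_w$ decrypts to a valid token with first bit $1-v_w$.

We first claim that the probability that the $\textsc{Start}$ call is faithful and a forgery occurs is negligible. Fix $\rho_0$, and let $x$ and $\rho$ be the input and coins of that call. It suffices to bound the probability of a forgery in the experiment where its result is always replaced by $\phi_\theta(x;\omega(x,\rho))$. By Theorem~\ref{theorem:encoding}(c), we may use $\phi_\theta(x;\omega(0^r,\rho))$ instead, which depends on $x$ only through the right tokens. The rest of the experiment, including the test for a forgery, is then a polynomial size randomized circuit, with $K$, $\mu$ and $C$ hard-coded, whose input is
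\[\left(M,\ \text{all commitments},\ \text{all tables},\ \text{the right tokens of the input wires}\right).\]

We change this input by a hybrid argument, visiting the wires in topological order. At wire $w$ we make two changes:
\begin{itemize}
\item replace its wrong commitment by a uniform string;
\item replace $F$ under its wrong key by a random function in the construction of the tables.
\end{itemize}
To justify them, we check that the wrong token of $w$ no longer appears in any table. This is clear for an input wire. For a gate, it originally appeared only in rows $(z_1,z_2)\neq(v_{w_1},v_{w_2})$ of $Y^w$. Each such row is masked using the wrong key of $w_1$ or $w_2$, at a point used nowhere else, and so has already become uniform. Hence the wrong seed of $w$ is used only in its commitment, and the first change follows from the security of $G$. After that change, the wrong key is used only as a key for $F$, which justifies the second.

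In the last hybrid, each wrong commitment is a uniform $4\lambda$-bit string independent of $M$. It has an opening with probability at most $2^{-2\lambda}$, so forgeries have negligible probability. This proves the claim. The bound is uniform over $K$, $\mu$ and circuits $C$ of a given polynomial size, because security holds against non-uniform distinguishers.

Now return to the real attempt. By Theorem~\ref{theorem:encoding}(b), applied conditionally on the past, with probability at least $p^3$ we have $D(\alpha)=\beta$ and the $\textsc{Start}$ and $\textsc{Finish}$ calls are both faithful. At a negligible cost, we may also assume that no forgery occurs, that $M$ is binding, and that each gate has a faithful call. The last condition fails with probability at most $(1-p)^m\leq e^{-\lambda}$ per gate.

Under these conditions every $\mathcal B_w$ contains an encryption of the right token, by induction. This holds for input wires because $\textsc{Start}$ was faithful. If it holds for a wire $w$, then reading $\mathcal B_w$ succeeds. The token read has bit $v_w$ because there is no forgery, and key $k_{w,v_w}$ because $M$ is binding. So a faithful $\textsc{Gate}$ call on two such bundles returns an encryption of the right token of that gate. Finally, $\textsc{Finish}$ reads the bits $D(\alpha)=\beta$ and returns $\mu$.

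If $C$ is exact, then all calls are faithful, every ciphertext encrypts a right token, and the output is $\mu$.
\end{proof}

\subsection{Unique extraction}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
By Lemma~\ref{lemma:attempt}, listing the results of $\lceil\lambda/p^3\rceil$ independent attempts gives an extractor for $f$ at agreement $\gamma$, which lists only the payload when $C$ is exact. It remains to add a way of choosing from the list.

For $\zeta\in\zo^\lambda$ and $\mu\in\zo^\ell$, define
\[V_{\zeta,\mu}(q)=\left(M,\Com_M(\mu;s)\right),\qquad\text{where $(M,s)$ is a prefix of $\Pi_\zeta(q)$}.\]
Here $\Pi_\zeta$ is a permutation of $\zo^n$. By adding ignored input bits to $\phi$, we may assume that $n$ is even and large enough for this prefix to exist. Our final family has key $(K,\zeta)$ and is given by
\[q\mapsto\left(f_{K,(\zeta,\mu)}(q),\,V_{\zeta,\mu}(q)\right).\]
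It is pseudorandom: replace the first component by a random function, then $\Pi_\zeta$ by a random function, and then each $G(s)$ by a uniform string. Running the above extractor on the first component of $C$ gives a list containing $(\zeta,\mu)$, and the second entries of this list give the extractor at agreement $\gamma$.

For every $\zeta$, the matrix $M$ is uniform when $q$ is uniform. So if $\mu'\neq\mu$, then $V_{\zeta',\mu'}$ and $V_{\zeta,\mu}$ agree on at most a $2^{-\lambda}$ fraction of inputs. Suppose that $C$ has agreement at least $\frac12+\gamma$. Then its second component has agreement at least $\frac12+\gamma$ with $V_{\zeta,\mu}$, and at most $\frac12-\gamma+2^{-\lambda}$ with every such $V_{\zeta',\mu'}$. The unique extractor estimates this agreement to within $\gamma/2$ for each listed pair, by sampling, and outputs the payload of the best one.
\end{proof}

\section{Obfuscation, watermarking and defense}\label{section:applications}

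\subsection{Approximate obfuscation}

Take the payload in Theorem~\ref{theorem:main} to be a uniform bit. Any obfuscation with agreement $\frac12+\gamma$ reveals this bit, while oracle access gives negligible advantage in guessing it. This is the conclusion of \citet{bp}, with one-way functions in place of trapdoor permutations. For functions with a single output bit, agreement $\frac12$ is trivial to achieve, and a small advantage over it already suffices for list extraction.

\begin{corollary}\label{corollary:boolean}
Assume $\OWF$, and let $\ell$ and $1/\gamma$ be polynomials. There is a family of Boolean functions with $\ell$-bit payloads that has an extractor at agreement $\frac12+\gamma$, and whose oracles for any two payloads are computationally indistinguishable.
\end{corollary}

\begin{proof}
Let $g_{K,\mu}(q,e)=\langle f_{K,\mu}(q),e\rangle\bmod2$, where $f$ is given by Theorem~\ref{theorem:main} for a parameter $\gamma'$ chosen below. Indistinguishability follows from the pseudorandomness of $f$.

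If $C$ has agreement $\frac12+\gamma$ with $g_{K,\mu}$, then for at least a $\gamma/2$ fraction of $q$, the function $C(q,\cdot)$ has agreement at least $\frac12+\frac\gamma2$ with $g_{K,\mu}(q,\cdot)$. For each such $q$, the Goldreich--Levin algorithm \citep[see][Section 3.5]{odonnell} runs in polynomial time and outputs $O(\gamma^{-2})$ strings that include $f_{K,\mu}(q)$ with probability at least $\frac12$. Choosing one at random computes $f_{K,\mu}(q)$, for uniform $q$, with probability at least $c\gamma^3$ for an absolute constant $c>0$. Put $\gamma'=c\gamma^3/2$. Fixing the coins at random gives, with probability at least $\gamma'$, a polynomial size circuit with agreement at least $\gamma'$. Run the extractor for $f$ on $\lceil\lambda/\gamma'\rceil$ such circuits and join the lists.
\end{proof}

\subsection{Public-key watermarking}

We use the mark-embedding notion of public-key watermarking studied by \citet{yang}.

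\begin{definition*}
A \emph{public-key watermarking scheme with tolerance $\varepsilon$} consists of efficient algorithms to sample a public parameter, sample a key, evaluate a keyed function, turn a key into a marked circuit, and test a circuit for the mark. The test uses only the circuit and the public parameter. The function must be pseudorandom given the public parameter, and the marked circuit must differ from it on a negligible fraction of inputs. In addition, each of the following must hold except with negligible probability.
\begin{itemize}
\item The test reports no mark on the unmarked function, or on any circuit fixed before the public parameter is sampled.
\item A polynomial size adversary that is given the public parameter and the marked circuit does not produce a circuit that has agreement at least $1-\varepsilon$ with it and on which the test reports no mark.
\end{itemize}
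\end{definition*}

\begin{corollary}
Assuming $\OWF$, for every inverse polynomial $\gamma$ there is a public-key watermarking scheme with tolerance $1-\gamma$.
\end{corollary}

\begin{proof}
Let $f$ be given by Theorem~\ref{theorem:main} with $\ell=4\lambda$. By $\OWF$, there is a puncturable pseudorandom function $P_k:\zo^n\to\zo^\lambda$ \citep[see][]{sw}. A key punctured at $x^*$ evaluates $P_k$ at all other points, while $P_k(x^*)$ remains pseudorandom given that key.

The public parameter is a uniform $w\in\zo^\lambda$. To generate a key, sample $k$, $K$ and a uniform $\xi\in\zo^\lambda$, and let
\[x^*=\xi\|0\cdots0,\qquad c=G(P_k(x^*))\in\zo^{2\lambda},\qquad\mu=(w,\xi,c).\]
The keyed function is $q\mapsto(P_k(q),f_{K,\mu}(q))$. The mark is a backdoor with trigger $x^*$: the marked circuit uses the key punctured at $x^*$, and its first component is $0^\lambda$ there. To test $C=(C_1,C_2)$, run the extractor at agreement $\gamma$ on $C_2$, and report a mark if some listed triple $(w',\xi',c')$ has $w'=w$ and $G(C_1(\xi'\|0\cdots0))\neq c'$.

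For pseudorandomness, replace $f_{K,\mu}$ and then $P_k$ by random functions. Marking changes at most one output. On the unmarked function the list contains only $\mu$, so no mark is reported. For a fixed circuit the list is independent of $w$, so a mark is reported with negligible probability.

Finally, if the adversary's circuit has agreement at least $\gamma$, then the list contains $\mu$ except with negligible probability. To avoid detection, $C_1(x^*)$ must then be a preimage of $c$ under $G$. But given the punctured key, $c$ is indistinguishable from a uniform $2\lambda$-bit string, which has a preimage with probability at most $2^{-\lambda}$.
\end{proof}

\subsection{Defending a pseudorandom function}

Our last application returns to the setting of \citet{chlx}, with longer outputs.

\begin{corollary}
Assume $\OWF$, and let $\delta=2^{-t}$ with $t=O(\log\lambda)$. There is a pseudorandom function family in which each member $g$ has an associated circuit $h$, with agreement at least $1-\delta$, that can be recovered efficiently, except with negligible probability, from any polynomial size circuit having agreement at least $1-\delta/3$ with $g$.
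\end{corollary}

\begin{proof}
Take $f$ from Theorem~\ref{theorem:main} with $\ell=\lambda$ and $\gamma=\frac16$. For $z\in\zo^t$, let $g(z,q)=f_{K,k}(q)$ if $z=0^t$, and $g(z,q)=F_k(z,q)$ otherwise. This is pseudorandom, by replacing $f_{K,k}$ and then $F_k$ by random functions. Let $h$ be a fixed circuit for $F_k$ with $k$ hard-coded. The given circuit, restricted to $z=0^t$, has agreement at least $\frac23$ with $f_{K,k}$, so the unique extractor recovers $k$.
\end{proof}

A defender can therefore flag an input whenever the given circuit disagrees with $h$ on it. Since $h$ is fixed before the trigger is drawn, this catches a uniformly random trigger with probability at least $1-\delta$, up to a negligible term, and raises a false alarm with probability at most about $\delta$. The defense must use the code of the circuit, because $g$ cannot be learned from queries. The corollary also extends the unwatermarkable functions of \citet{cohen} to marked programs with constant error, since $h$ does not depend on any mark.

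\section{Discussion}\label{section:discussion}

Our family depends on $\gamma$, because a bundle must be large enough to contain a faithful answer while still fitting inside one input.

\begin{question}
Assuming $\OWF$, is there a single pseudorandom family that has an extractor at every inverse polynomial agreement?
\end{question}

We also rely on long outputs, so that a correct answer contains an entire garbled message. The Boolean family of Corollary~\ref{corollary:boolean} hides its payload, but is linear in part of its input and so is not pseudorandom.

\begin{question}
Assuming $\OWF$, is there a pseudorandom family of Boolean functions that has an extractor at some constant agreement less than $1$?
\end{question}

Two further restrictions should be kept in mind. The payload is independent of the key, so we do not recover a complete description of the function. And our watermark records only that a circuit was marked. We do not solve the problem of embedding a message that is chosen after the key.

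\section{Conclusion}

One-way functions suffice for pseudorandom functions that give up a secret to anyone holding even a weak approximation of them. The proof illustrates the principle that a backdoor is much less dangerous when its triggers are met at random. We enforce this by spreading each important input over queries that the attacker cannot steer, and we use authenticated computation where a vote would fail.

\appendix

\section{Proof of Lemma~\ref{lemma:garbling}}\label{appendix:garbling}

\begin{proof}
Write $\psi$ using NAND gates. The string $R$ assigns to each wire $w$ a bit $\pi_w$ and two keys $k_w^0,k_w^1$. The \emph{label} of $w$ for the value $z$ is $(c,k_w^c)$, where $c=z\oplus\pi_w$ is its \emph{color}. A gate $w$ with input wires $w_1$ and $w_2$ has four rows. Row $(c_1,c_2)$ is the label of $w$ for the value $\NAND(c_1\oplus\pi_{w_1},c_2\oplus\pi_{w_2})$, masked by
\[F_{k_{w_1}^{c_1}}(w,c_1,c_2,1)\oplus F_{k_{w_2}^{c_2}}(w,c_1,c_2,2).\]
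Algorithm $B$ outputs the input labels for $v$. Algorithm $A$ outputs the input labels for $u$, all rows, and the bits $\pi_w$ of the output wires. Algorithm $\Dec$ computes one label for each wire, by unmasking the row indexed by the colors of the labels it holds. It then adds the bits $\pi_w$ to the output colors. This proves (i).

The simulator $\Sim(z)$ chooses the input labels and all rows uniformly, evaluates them as $\Dec$ would, and sets the final bits to the output colors plus $z$. This proves (iii).

For (ii), fix $u$ and $v$. Call the labels and rows used by $\Dec$ \emph{active}. The active labels are independent and uniform, and we condition on them. Visit the wires in topological order, replacing $F$ under the inactive key of each wire by a random function. Apart from being a key for $F$, that key occurs only in inactive rows of its own gate. Each such row is masked using an inactive key of an earlier wire, at a point used nowhere else, and so is already uniform. Hence each replacement is indistinguishable.

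Afterwards all inactive rows are independent and uniform. Now remove the conditioning. Each active row is a uniform active label plus a function of earlier active labels, so the input labels and active rows are jointly uniform too. The final bits are the active output colors plus $\psi(u,v)$. This is exactly the distribution $\Sim(\psi(u,v))$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:encoding}(a)}\label{appendix:encoding}

\begin{proof}
We may assume that the distinguisher never repeats a query.

\paragraph{Game 1.} Replace $W_1,\dots,W_4$ and $H$ by independent random functions, each sampled one value at a time as needed. This is indistinguishable from the real game. Let $Q$ be a polynomial bound on the number of sampled values of $W_1,\dots,W_4$ and on the number of session names.

Given an instance, a side and the two seeds for that side, call a string $y$ \emph{known} if both factors in its hash \eqref{equation:hash} have been sampled. The seeds and the two points at which these factors are evaluated determine $y$. So at most $Q^2$ strings are known, and they can be listed efficiently. If a name first occurs on one side, then a \emph{partner} of that name is a string $y'$ that produces the same name on the other side, with the same $Z$ and $\iota$. Consider three events.
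\begin{enumerate}[label=(E\arabic*)]
\item One of the sampled field elements is zero, or two of them are equal.
\item For some instance, side and pair of seeds, two distinct known strings have the same hash.
\item Some name has a partner that becomes known only after the name first occurs.
\end{enumerate}
The probability of (E1) is at most $Q^22^{-3\lambda}$.

For (E2), fix the instance, the side, the two seeds, and the positions of the four factors in the order of sampling. The collision is an equation
\[UV+\IP_\iota(a,b)=U'V'+\IP_\iota(a',b').\]
Here $U$ and $U'$ may be the same sample, or $V$ and $V'$ may be, but not both, since the two strings differ. Consider the last of these factors to be sampled. Just before it is sampled, all four evaluation points are fixed, and hence so are $a,b,a',b'$. The equation is affine in this last factor. Its coefficient is an earlier sample or the difference of two different earlier samples, and so is nonzero unless (E1) has occurred. Thus the probability of (E2) without (E1) is at most
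\[2|I|\cdot2^{2\lambda}\cdot Q^4\cdot2^{-3\lambda}.\]

For (E3), fix the position of the name and the positions of the partner's two factors, the later of which is sampled after the name first occurs. By then the seeds, the target hash and both evaluation points are fixed. The hash is affine in the later factor, with a coefficient that is nonzero unless (E1) has occurred. Thus the probability of (E3) without (E1) is at most $Q^32^{-3\lambda}$.

All three bounds are negligible. They use only the randomness of $W_1,\dots,W_4$, so they also hold in the games below.

\paragraph{Game 2.} When a name first occurs, search for a known partner. Take the other side's share from that partner, or use $0^r$ if none is found. Sample $(R,\omega)$ and compute both messages at once. Return the message for the current side, and store the other. If the name occurs for a second time, on the other side and with the partner that was found, return the stored message. If it recurs in any other way, abort.

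This game is identical to Game 1 until it aborts. We claim that an abort implies (E2) or (E3). A name and a side determine $Z$ and the index of the query. So two different queries that give the same name on the same side have different strings $y$ with the same hash, which is (E2). The remaining case is that the name recurs on the other side with a partner that the search did not select. If that partner was not known at the time, this is (E3). If it was known, then the search selected another partner, which is (E2).

\paragraph{Game 3.} Generate each pair of messages as $\Sim(\phi_\theta(x'\oplus x'';\omega))$, where $x'$ and $x''$ are the two shares. In Game 2, each $R$ is used for a single pair of messages, and is independent of the inputs to that pair. So Games 2 and 3 are indistinguishable, by Lemma~\ref{lemma:garbling}(ii) and a hybrid argument over the names.

\paragraph{Game 4.} Game 3 uses $\theta$ only through calls to $\phi_\theta$ with fresh coins. Since $\phi$ is noise-like, we may replace the results of these calls by fresh uniform strings. By Lemma~\ref{lemma:garbling}(iii), all messages are then independent and uniform, and each is returned at most once. The rest of each answer is $W_1(q),\dots,W_4(q)$. Hence Game 4 is identical to a random function until it aborts, which happens with negligible probability.
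\end{proof}

\end{document}
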